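# Crystallization and symmetry breaking of the inferred noise density in overfitted linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number $p$ of covariates is a finite fraction $\zeta$ of the number $N$ of samples, maximum likelihood linear regression underestimates the strength of the noise. We ask what overfitting does to its shape. We take Gaussian covariates and log-concave noise, and maximize the likelihood jointly over the regression coefficients and all log-concave noise densities, so that there is no model mismatch. We prove that for $N\to\infty$ at fixed $\zeta\in(0,1)$ every limit of the inferred density has a piecewise linear logarithm. For Gaussian noise the limits have finitely many pieces and compact support, although a Gaussian density solves the replica symmetric equations exactly. If the true log-density has a continuous, bounded and strictly negative second derivative, then as $\zeta\to0$ the inferred curvature concentrates on a locally periodic lattice with spacing $\sqrt{30\zeta/I}$, where $I$ is the Fisher information. For Gaussian noise and $\zeta>\zeta_0\approx0.268$ every limit is asymmetric, and the inferred density is not self-averaging. As $\zeta\to1$ the rescaled limits become one-sided exponentials, for every log-concave noise law.

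## 1. Introduction

A regression model for samples $(\mathbf z,s)$, with covariates $\mathbf z\in\mathbb R^p$ and outcome $s$, usually has two kinds of parameters. The association parameters $\boldsymbol\beta$ couple to the covariates. The auxiliary parameters $\theta$ describe the remaining randomness, and are needed for every prediction interval. If $p$ is comparable to the number $N$ of samples, maximum likelihood (ML) inference is unreliable for both.

Coolen et al [1] used the replica method to derive replica symmetric (RS) equations for this effect in arbitrary generalized linear models, allowing $\theta$ to be a function. For linear regression with Gaussian noise of width $\Sigma$ they found the inferred width $\Sigma\sqrt{1-\zeta}$, where $\zeta=p/N$. They proposed to use such relations between true and inferred auxiliary parameters to correct for overfitting, and this was carried out for several parametric models in [2]. It is natural to ask what happens if $\theta$ is the entire noise density. Does overfitting merely narrow it? For Gaussian noise the RS equations suggest so, since the narrowed Gaussian remains an exact solution when all changes of shape are allowed.

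Two lines of research border on this question. For a loss function fixed in advance, the regime $p=\mathcal O(N)$ is well understood, including the distortion of the residuals [3–5] and the best loss for known noise [6]. For losses learned from the data, the theory of [7, 8] concerns $p\ll N$. In particular, Dümbgen, Samworth and Schuhmacher [7] introduced joint ML inference of $\boldsymbol\beta$ and a log-concave noise density, and proved its consistency for $p/N\to0$. At finite $N$ their estimator is piecewise log-linear [9], but by consistency this feature disappears in their limit if the true density is smooth and strictly log-concave. We know of no published description of its shape for $\zeta>0$.

In this work we show, for Gaussian covariates and log-concave noise, that overfitting creates structure which the noise does not have. The inferred log-density remains a polygon as $N\to\infty$. For smooth noise and small $\zeta$ its corners form a lattice. For Gaussian noise and $\zeta>\zeta_0\approx0.268$ it leans to the left or to the right at random. Near $\zeta=1$ it retains, to leading order, only the variance of the true noise.

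Our starting point is a variational formula. It follows from known Gaussian comparison theorems [10–12], and its upper bound is a regression version of the Wasserstein bound of Montanari and Zhou [13]. The new results concern its maximizers. Counting the perturbations that preserve log-concavity is in the spirit of [14]. For the lattice we borrow the use of monotone pieces and local patterns from the theory of microstructure [15, 16]. The symmetry breaking argument uses an entropy inequality from [17].

Section 2 sets up the variational problem and relates it to the RS equations. Section 3 shows that its solutions are polygons. Section 4 treats small $\zeta$, Gaussian noise and $\zeta\to1$, and section 5 lists what remains open. Three longer proofs are in the appendices.

## 2. General theory of regression with an inferred noise density

### 2.1. Definitions and notation

The data are $N$ independent samples

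$$s_i=\boldsymbol\beta^\star\cdot\mathbf z_i/\sqrt p+\epsilon_i,\qquad \mathbf z_i\sim\mathcal N(\mathbf 0,\mathbf A).$$

The vector $\boldsymbol\beta^\star$ and the positive definite matrix $\mathbf A$ are arbitrary. The noise is independent of the covariates and has a log-concave density $f_\star=e^{-\ell_\star}$, with mean zero and variance $\Sigma^2$. These assumptions hold throughout. The ML estimator is

$$(\hat{\boldsymbol\beta},\hat f)=\mathop{\rm argmax}_{\boldsymbol\beta,\ f\text{ log-concave}}\ \frac1N\sum_{i=1}^N\log f\big(s_i-\boldsymbol\beta\cdot\mathbf z_i/\sqrt p\big).\tag{2.1}$$

The intercept is absorbed in $f$. A maximizer exists almost surely if $p+1<N$ [7, Theorem 3.2]. Any ties are broken without preference for a sign, so that $\hat f(x)$ and $\hat f(-x)$ have the same law as random functions when $f_\star$ is even.

Let $\hat\nu$ be the empirical law of the residuals $\hat r_i$. The estimation error and the overfitting measure of [1] are

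$$\hat v^2=\frac1p(\hat{\boldsymbol\beta}-\boldsymbol\beta^\star)\cdot\mathbf A(\hat{\boldsymbol\beta}-\boldsymbol\beta^\star),\qquad E_N=\frac1N\sum_{i=1}^N\log\frac{f_\star(\epsilon_i)}{\hat f(\hat r_i)}.$$

Brackets denote averages, $\|r\|=\langle r^2\rangle^{1/2}$, $h$ is differential entropy, and $W_1,W_2$ are Wasserstein distances. For a law $\nu$ we define

$$L(\nu)=\sup_{f\text{ log-concave}}\int\log f\,{\rm d}\nu,$$

and we write $L(r)$ for $L(\nu)$ if $r\sim\nu$. A *knot* of a log-concave density is an interior point of its support where the slope of its logarithm jumps. For $\nu$ with finite mean, other than a point mass, the following facts are proved in [7, section 2 and Lemma 3.1].

- **(P1)** The supremum is attained by a unique density $f_\nu$, whose support is the closed convex hull of that of $\nu$. Moreover $L(\nu)=-h(f_\nu)$ and $L(a+\lambda r)=L(r)-\log|\lambda|$.
- **(P2)** For convex $\psi$ one has $\int\psi f_\nu\le\int\psi\,{\rm d}\nu$. Equality holds for $\psi(x)=(x-x_0)_+$ if $x_0$ is a knot of $f_\nu$.
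- **(P3)** If $\nu_n\to\nu$ in $W_1$, then $L(\nu_n)\to L(\nu)$, and $f_{\nu_n}\to f_\nu$ in $L^1$ and locally uniformly inside the support.
- **(P4)** $\langle|r-\langle r\rangle|\rangle\le e^{-L(r)}$.

### 2.2. The overfitting measure in the regime $p=\mathcal O(N)$

Let $\epsilon\sim f_\star$ and $z\sim\mathcal N(0,1)$ be independent. Put $Y=\epsilon+vz$, with law $\mu_v$, log-concave density $g$, distribution function $G$ and $\bar G=1-G$. Define

$$\Lambda(\zeta)=\sup\big\{L(\nu):\ v\ge0,\ W_2(\nu,\mu_v)\le\sqrt\zeta\,v\big\}.\tag{2.2}$$

We call a random variable $r$ *feasible* if $\|r-Y\|\le\sqrt\zeta\,v$ for some $v\geq 0$. We call a maximizing triple $(v,\nu,f)$, with $f=f_\nu$, a *ground state*.

**Theorem 1.** *Let $N\to\infty$ with $p/N\to\zeta\in(0,1)$. The ground states form a nonempty compact set in the topology $\mathbb R\times W_1\times L^1$. The distance of $(\hat v,\hat\nu,\hat f)$ from this set tends to zero in probability, and $E_N\to E(\zeta)=-h(f_\star)-\Lambda(\zeta)$ in probability.*

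The proof is in Appendix A. All later results hold for every ground state, so we never need uniqueness. Limits in $\zeta$ are taken after $N\to\infty$.

### 2.3. Order parameter equations

For a ground state write $f=e^{-\ell}$. In Appendix B we prove that $v>0$, and that there is $u>0$ such that $\nu$ is the law of $r=r(Y)$, where

$$r(y)=\mathop{\rm argmin}_x\big[\ell(x)+(x-y)^2/2u^2\big].\tag{2.3}$$

This function is nondecreasing and 1-Lipschitz. We also prove that

$$\|Y-r\|^2=\zeta v^2,\qquad\langle r'(Y)\rangle=\langle rz\rangle/v=1-\zeta,\tag{2.4}$$

$$\langle r\rangle=0,\qquad u^2=\langle r(Y-r)\rangle=\langle\epsilon(Y-r)\rangle.\tag{2.5}$$

Equations (2.4) are the ML equations of [1] for this model, with $u=\tilde u$ and $r=s-\xi$. Equations (2.5) express stationarity in the location and scale of $f$.

For Gaussian noise all these equations are solved by

$$f=\mathcal N\big(0,(1-\zeta)\Sigma^2\big),\qquad u^2=\zeta\Sigma^2,\qquad v^2=\frac{\zeta\Sigma^2}{1-\zeta},\qquad r=(1-\zeta)Y.\tag{2.6}$$

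Here $r$ has density $f$, so (2.6) is stationary under every change of shape. To see why it is nevertheless not a ground state we must go to second order.

**Lemma 1.** *Let $r$ belong to a ground state. Suppose that $\|r_t-r\|\to0$ and $\Delta_t=\|r_t-Y\|^2-\zeta v^2=\mathcal O(t^2)$ as $t\to0$. Then*

$$L(r_t)-\Delta_t/2u^2\le\Lambda+o(t^2).$$

*Proof.* We have $\langle r_t(Y-r_t)\rangle\to u^2$. The quadratic equation $\|\lambda r_t-Y\|^2=\zeta v^2$ therefore has a root $\lambda=1+\Delta_t/2u^2+o(t^2)$. Then $\lambda r_t$ is feasible, and $L(r_t)-\log\lambda\le\Lambda$ by (P1). ∎

## 3. Link between true and inferred noise densities

### 3.1. Stability against changes of shape

Fix a ground state. Let $D$ be the interior of the support of $f$, and regard $\ell''$ as a measure on $D$. For $x\in D$ put $y(x)=x+u^2\ell'(x+)$. By (2.3), $r(Y)>x$ if and only if $Y>y(x)$.

Call $\phi$ *admissible* if $\phi'$ has compact support in $D$, $\phi$ vanishes to the left of that support, and $|\phi''|\le C\ell''$ as measures for some $C$. Then $\ell+t\phi$ is convex for small $t$ of either sign.

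**Lemma 2.** *Every two-dimensional space of admissible functions contains some $\phi\neq0$ with*

$$u^2\int\phi'(x)^2g(y(x))\,{\rm d}x\le\int\phi^2f.\tag{3.1}$$

*Proof.* Let $r_t$ be given by (2.3) with $\ell+t\phi$ in place of $\ell$. Then $r_t>x$ if and only if $Y>y(x)+tu^2\phi'(x+)$. Hence $|r_t-r|\le u^2|t|\sup|\phi'|$, and

$$\Delta_t=2\int{\rm d}x\int_{y(x)}^{y(x)+tu^2\phi'(x)}(y-x)g(y)\,{\rm d}y=2tu^4\int\ell'\phi'\,g(y(x))\,{\rm d}x+\mathcal O(t^2).$$

The coefficient of $t$ is linear in $\phi$, so we can choose $\phi\ne0$ to make it vanish.

Put $\mathcal M(t)=\langle(\ell+t\phi)(r_t)+(Y-r_t)^2/2u^2\rangle$. Since $r_t$ minimizes the expression in brackets,

$$\mathcal M'(t)=\langle\phi(r_t)\rangle=\int\phi'(x)\,\bar G\big(y(x)+tu^2\phi'(x)\big)\,{\rm d}x.$$

The trial density proportional to $fe^{-t\phi}$ gives

$$L(r_t)-\frac{\Delta_t}{2u^2}\ \ge\ \frac{\zeta v^2}{2u^2}-\mathcal M(t)-\log\int fe^{-t\phi}.$$

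The right-hand side equals $\Lambda$ at $t=0$. By Lemma 1 its second derivative there is not positive. That derivative is $u^2\int\phi'^2g(y(x))\,{\rm d}x-{\rm Var}_f(\phi)$. ∎

Inequality (3.1) bounds a derivative by the function itself, so it fails at short wavelengths. A ground state can therefore have very few admissible perturbations at short distances.

### 3.2. The inferred log-density is a polygon

**Theorem 2.** *Let $\zeta\in(0,1)$ and let $(v,\nu,f)$ be a ground state.*

*(i) On its support, $\log f$ is Lipschitz and piecewise linear, with finitely many knots in each bounded interval.*

*(ii) The knots and the end points of the support together carry exactly the mass $\zeta$ of $\nu$.*

*(iii) If $\langle e^{t\epsilon}\rangle<\infty$ for all real $t$, as for Gaussian noise, then $f$ has compact support and finitely many knots.*

*Proof.* Let $B\subset D$ be a compact interval on which $g(y(x))\ge\gamma>0$. Suppose it contains four disjoint intervals $B_j$ of positive $\ell''$ measure. The functions with $\phi''=\sum_jc_j1_{B_j}\ell''$ that vanish outside $B$ are admissible. Vanishing outside $B$ imposes two linear conditions, so they form a space of dimension at least two. Lemma 2 and the Poincaré inequality give

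$$|B|^2\max f\ge\pi^2u^2\gamma.\tag{3.2}$$

Hence the support of $\ell''$ cannot accumulate at a finite point near which $\ell'$ is bounded. In particular it is discrete in $D$, and $\ell$ is piecewise linear there.

Next let $x_1<x_2<x_3$ be knots with $a=\ell'(x_1+)>0$. Apply Lemma 2 to the functions whose derivative is constant on $(x_1,x_2)$ and on $(x_2,x_3)$, and zero elsewhere. Let $F$ be the distribution function of $f$ and $\bar F=1-F$. By (P2), $\bar F(x)$ and $\bar G(y(x))$ have equal integrals between any two knots. The hazard rate $\lambda=g/\bar G$ is positive and nondecreasing, because $g$ is log-concave. Thus

$$\int\phi'^2g(y(x))\,{\rm d}x\ge\lambda(x_1)\int\phi'^2\,\bar G(y(x))\,{\rm d}x=\lambda(x_1)\int\phi'^2\bar F.$$

On $[x_1,\infty)$ we have $\bar F\le f/a$. The identity $\int\phi^2f=2\int\phi\phi'\bar F$ and the Cauchy–Schwarz inequality therefore give

$$\int\phi^2f\le\frac4a\int\phi'^2\bar F.$$

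Inserting both bounds into (3.1) yields $u^2a\,\lambda(x_1)\le4$.

If knots accumulate at the right end of $D$, this applies to every knot with positive right slope, so $\ell'$ is bounded above. If they do not, $\ell'$ is bounded above trivially. The left end is treated in the same way. So $\ell'$ is bounded, and (3.2) now also excludes accumulation at finite end points. This proves (i).

By (2.3), $r'(y)=1$ when $r(y)$ lies inside a linear piece, and $r'(y)=0$ at almost all other $y$. So (ii) follows from (2.4).

Under the assumption of (iii), $r(Y)$ has all exponential moments, and by (P2) so does $f$. Since $\ell'$ is bounded, the support must be bounded. ∎

In particular, (2.6) is not a ground state for any $\zeta\in(0,1)$. The theorem concerns the $L^1$ limits of $\hat f$. It does not bound the number of knots at finite $N$.

## 4. Applications to specific regimes

### 4.1. Weak overfitting: a lattice of knots

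**Theorem 3.** *Assume $\ell_\star\in C^2(\mathbb R)$ with $0<\ell_\star''\le c_2<\infty$, as for Gaussian or logistic noise. Put $I=\langle\ell_\star''(\epsilon)\rangle$ and $I_2=\langle\ell_\star''(\epsilon)^2\rangle$. As $\zeta\to0$,*

$$E(\zeta)=-\frac\zeta2-\frac78\,\frac{I_2}{I^2}\,\zeta^2+o(\zeta^2).\tag{4.1}$$

*For any choice of ground states, let $x_j$ be the knots and $a_j$ the jumps of $\ell'$ at them. Draw $X$ from $f$, and put $d=\sqrt{30\zeta/I}$. Then for every continuous $\psi$ with compact support,*

$$\sum_j\frac{a_j}{d\,\ell_\star''(X)}\,\psi\Big(\frac{x_j-X}{d}\Big)\ \longrightarrow\ \sum_{n\in\mathbb Z}\psi(n+\varphi)\tag{4.2}$$

*in distribution, where $\varphi$ is uniform on $[0,1]$.*

So near a typical point the knots are equally spaced, apart from rearrangements invisible to the weak limit (4.2). The true local curvature sets the size of the corners, but has no effect on their spacing. For Gaussian noise $I_2=I^2$, and (4.1) lies below the value $\frac12\log(1-\zeta)$ of solution (2.6) by $\frac58\zeta^2+o(\zeta^2)$.

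Informally, the proof of Lemma 2 suggests that adding $\phi$ to $\ell$ gains $\frac12\langle u^2\phi'^2-\phi^2\rangle$, with $u^2\approx\zeta/I$, while convexity demands $\phi''\ge-\ell_\star''$. Appendix C makes this reduction rigorous. The reduced problem is solved by the following lemma.

**Lemma 3.** *Let $\Theta$ be a stationary random function on $\mathbb R$ such that $\Theta(x)+x^2/2$ is convex and $\langle\Theta(0)^2+\Theta'(0)^2\rangle<\infty$. Then*

$$\langle\Theta'(0)^2-\Theta(0)^2\rangle\le\tfrac54.$$

*Equality holds if and only if $\Theta$ is a uniformly random translate of the $\sqrt{30}$-periodic function $\Theta_0$ with $\Theta_0(x)=\frac54-\frac12x^2$ for $|x|\le\sqrt{30}/2$.*

*Proof.* Put $\eta=\Theta'^2-\Theta^2-\frac54$. The sets $\{\Theta'(x-)>0\}$ and $\{\Theta'(x+)<0\}$ are open and disjoint. Their components are almost surely bounded, since by Poincaré recurrence $\Theta$ is not strictly monotone on a half-line. Outside these sets $\eta\le-\frac54$ almost everywhere.

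Consider a component on which $\Theta$ increases from $M-l^2/2$ to $M$, with $l>0$. Since $\Theta'(x+s)\ge\Theta'(x)-s$ for $s>0$, we have $\Theta'\le\sqrt{2(M-\Theta)}$ on it. Take $\Theta$ as the integration variable. The integrand $\Theta'-(\Theta^2+\frac54)/\Theta'$ increases with $\Theta'$, so

$$\int\eta\,{\rm d}x\le\int_0^l\Big[s^2-\Big(M-\frac{s^2}2\Big)^2-\frac54\Big]{\rm d}s=-l\Big[\frac1{45}\Big(l^2-\frac{15}2\Big)^2+\Big(M-\frac{l^2}6\Big)^2\Big]\le0.$$

Equality requires the component to be half an arch of $\Theta_0$. Decreasing components follow by reflection.

Let $C$ be the component containing $0$, if there is one. Stationarity gives, for every $x$,

$$\langle\eta(0)1_{x\in C}/|C|\rangle=\langle\eta(-x)1_{-x\in C}/|C|\rangle.$$

Integrating over $x$ shows that replacing $\eta(0)$ by the mean of $\eta$ over $C$ leaves its expectation unchanged. Hence $\langle\eta(0)\rangle\le0$.

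Equality holds exactly when half arches cover almost all of $\mathbb R$. They then adjoin one another, and by continuity they alternate. So $\Theta$ is a translate of $\Theta_0$, and stationarity makes the phase uniform. ∎

### 4.2. Gaussian noise: spontaneous symmetry breaking

Let $\alpha(c)=\langle z-c\,|\,z>c\rangle$. Both $\alpha(c)$ and ${\rm Prob}(|z|<c)/c$ decrease from $\sqrt{2/\pi}$ to $0$ on $(0,\infty)$. Hence the equation

$$3\,\alpha(c)\,{\rm Prob}(|z|<c)=c$$

has exactly one positive root, $c_0\approx1.11$. We put $\zeta_0={\rm Prob}(|z|>c_0)\approx0.268$.

**Theorem 4.** *Let the noise be Gaussian and $\zeta_0<\zeta<1$. Then no ground state density is symmetric about any point. Moreover, there is $\eta>0$ such that the estimates $\hat f_1,\hat f_2$ from two independent data sets obey*

$$\liminf_{N\to\infty}\ {\rm Prob}\Big(\int|\hat f_1-\hat f_2|>\eta\Big)\ge\frac12.$$

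*Proof.* Suppose that a ground state density $f$ is symmetric, with variance $V$. Its mean is zero by (2.5) and (P2), so $f$ is even and $r(y)$ is odd. We test it against a shift of $Y$ combined with a tilt of $f$.

Put $R_t=r(Y+t)$, $m_t=\langle R_t\rangle=(1-\zeta)t+o(t)$ and $r_t=R_t-m_t$. Then

$$\Delta_t=\|Y+t-R_t\|^2-(t-m_t)^2-\zeta v^2$$

is smooth and even in $t$, hence $\mathcal O(t^2)$. The function $\mathcal M(t)=\langle\ell(R_t)+(Y+t-R_t)^2/2u^2\rangle$ has derivative $(t-m_t)/u^2$, so

$$\mathcal M(t)=\mathcal M(0)+\zeta t^2/2u^2+o(t^2).$$

The trial density proportional to $f(x)e^{m_tx/V}$ gives

$$L(r_t)=L(R_t)\ge-\langle\ell(R_t)\rangle+m_t^2/2V+o(t^2).$$

Combining these expressions, we find

$$L(r_t)-\frac{\Delta_t}{2u^2}\ge\Lambda+\frac{t^2}2\Big[\frac{(1-\zeta)^2}V-\frac{\zeta(1-\zeta)}{u^2}\Big]+o(t^2).$$

Lemma 1 now requires $V\ge u^2(1-\zeta)/\zeta$. Gaussian integration by parts in (2.5) gives $u^2=\Sigma^2\langle1-r'\rangle=\zeta\Sigma^2$. Hence $V\ge(1-\zeta)\Sigma^2$.

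Every symmetric log-concave density with variance $V$ has $h\ge\frac12\log(12V)$ [17, Theorem 1]. A symmetric ground state thus implies

$$e^{-2\Lambda}=e^{2h(f)}\ge12(1-\zeta)\Sigma^2.\tag{4.3}$$

We now construct a feasible variable that violates (4.3). Choose $c$ with ${\rm Prob}(|z|>c)=\zeta$. Since $\langle(z-c)^2\,|\,z>c\rangle=1-c\alpha(c)$, we have $c\alpha(c)<1$. Put $\sigma^2=\Sigma^2/(c\alpha(c))$ and $v^2=\sigma^2-\Sigma^2$, so that $Y\sim\mathcal N(0,\sigma^2)$. Let $r$ be $Y$ clipped to $[-c\sigma,c\sigma]$. Then

$$\|Y-r\|^2=\zeta\sigma^2(1-c\alpha(c))=\zeta v^2.$$

The uniform trial density gives $e^{-2\Lambda}\le4c^2\sigma^2=4c\Sigma^2/\alpha(c)$. This contradicts (4.3) if $c<c_0$, that is, if $\zeta>\zeta_0$.

By compactness there is $\eta>0$ such that all ground state densities lie at $L^1$ distance more than $3\eta$ from their mirror images. By Theorem 1 the same holds for $\hat f_2$ with $2\eta$, with probability tending to one. Then either $\hat f_2$ or its mirror image is further than $\eta$ from $\hat f_1$, and these two events are equally likely. ∎

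### 4.3. The limit $\zeta\to1$

**Theorem 5.** *For any log-concave noise put $\delta=1-\zeta$ and*

$$\sigma_\delta=\Sigma\sqrt{\frac{\delta}{2\log(1/\delta)}}.$$

*As $\delta\to0$ we have $\Lambda=-1-\log\sigma_\delta+o(1)$. For any choice of ground states, $v\sqrt\delta\to\Sigma$ and*

$$\min_\pm\int\Big|\sigma_\delta f(\pm\sigma_\delta x)-e^{-(x+1)}1_{x\ge-1}\Big|\,{\rm d}x\to0.$$

The estimation error is thus asymptotically that of least squares. The inferred noise is narrower than in (2.6) by the factor $\sqrt{2\log(1/\delta)}$, and has lost all trace of its true shape.

*Proof.* Put $t=\sqrt{2\log(1/\delta)}$. The feasibility condition reads $\|r-\epsilon\|^2+\delta v^2\le2v\langle rz\rangle$. It holds for some $v$ if

$$\langle rz\rangle\ge\sqrt\delta\,\|r-\epsilon\|.\tag{4.4}$$

Let ${\rm Prob}(z>t_\delta)=\delta$, so that $t_\delta/t\to1$. For fixed $\eta>0$ take $r=(1+\eta)(\sigma_\delta/\delta)1_{z>t_\delta}$. Then $\|r\|\to0$ and $\langle rz\rangle\ge(1+\eta)\sigma_\delta t_\delta$, so (4.4) holds for small $\delta$. An exponential trial density gives $L(r)\ge-1-\log\langle r\rangle$. Hence $\Lambda\ge-1-\log\sigma_\delta-o(1)$.

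Now let $r$ belong to a ground state and put $R=r/\sigma_\delta$, so that $L(R)\ge-1-o(1)$. By (P4), $\langle|R|\rangle$ is bounded, and so $r\to0$ in probability. By (2.4), (4.4) is an equality and $\|r-\epsilon\|=v\sqrt\delta$. Pass to a subsequence along which $\|r-\epsilon\|/\Sigma\to\kappa$. Fatou's lemma gives $\kappa\in[1,\infty]$. For fixed $M$,

$$\langle rz\rangle\le M\sigma_\delta+t\sigma_\delta\langle|R|1_{|R|>M}\rangle+\|r\|\,\|(|z|-t)_+\|.$$

Here $t\sigma_\delta=\Sigma\sqrt\delta$, $\|r\|\le\|r-\epsilon\|+\Sigma$ and $\|(|z|-t)_+\|=o(\sqrt\delta)$. Therefore

$$\liminf\ \langle|R|1_{|R|>M}\rangle\ge\kappa\quad\text{for every }M.\tag{4.5}$$

In particular $L(R)$ is bounded above, by (P4).

The densities $\tilde f(x)=\sigma_\delta f(\sigma_\delta x)=e^{-\tilde\ell(x)}$ have mean zero and bounded first absolute moments. They are uniformly bounded, since $\max\tilde f\le e^{1-h(\tilde f)}$ [18]. By the standard compactness of log-concave densities [7, 19], a further subsequence converges to a log-concave density $f_0=e^{-\ell_0}$ with mean zero. The convergence holds in $L^1$ and pointwise off the ends of the support, and the maxima converge too.

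Let $a\in(0,\infty]$ be the smaller of the two limits of $\ell_0(x)/|x|$ as $x\to\pm\infty$. For $0<a'<a$ choose $M$ large, with $\ell_0(\pm M)>\ell_0(0)+a'M$. By convexity, eventually

$$\tilde\ell(x)\ge\min\tilde\ell+a'|x|1_{|x|>M}.$$

We average this over $R$, use (4.5), and let $a'\to a$. The result is

$$1\ge\liminf\,[-L(R)]\ge\kappa a-\log\max f_0.$$

On one side of its mode $x_0$ we have $f_0(x)\ge e^{-a|x-x_0|}\max f_0$, so $\max f_0\le a$. Hence

$$1\ge\kappa a-\log a\ge1+\log\kappa.$$

All these inequalities must be equalities. So $\kappa=a=\max f_0=1$ and $L(R)\to-1$, and $f_0$ is a one-sided exponential with rate one and mean zero. This applies along any sequence $\delta\to0$, which proves the theorem. ∎

## 5. Discussion

We have determined several ways in which overfitting changes the shape of the inferred noise in linear regression, for Gaussian covariates and log-concave noise. The order parameter equations (2.4) of [1] remain valid. However, stationarity does not identify the inferred auxiliary parameter: for Gaussian noise the natural solution (2.6) is stationary at every $\zeta$, and is never the ML limit. Nor does the absence of model mismatch make that parameter self-averaging. By Theorem 4, with three samples per covariate, ML inference from Gaussian noise reports an asymmetry that persists as $N\to\infty$ and whose direction is random. A correction protocol for this model must allow for more than one inferred shape per true shape.

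Several questions remain open. We have shown that $\zeta>\zeta_0$ suffices for symmetry breaking, but not that this threshold is sharp. We do not know whether ground states are unique up to reflection, or at which values of $\zeta$ the number of knots changes. Our results concern the global maximizer of (2.1), and do not say whether alternating optimization finds it. It would also be interesting to treat non-Gaussian covariates and $L2$ priors, and to see whether shape-constrained base hazard rates in Cox regression develop similar structure.

## Appendix A. Derivation of the variational formula

### A.1. Compactness

Let $\zeta\in[0,1)$. Choose $\eta>0$ and $M$ such that $\bar z$, the variable $z$ clipped to $[-M,M]$, obeys $\langle z\bar z\rangle\ge\sqrt\zeta+2\eta$. If $\|r-Y\|\le\sqrt\zeta v+\eta(1+v)$, then (P4) gives

$$(\sqrt\zeta+2\eta)v\le\langle\bar zY\rangle\le Me^{-L(r)}+\sqrt\zeta v+\eta(1+v).$$

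Hence $v\le1+Me^{-L(r)}/\eta$.

Now take a sequence $(v_n,\nu_n)$ with $L(\nu_n)$ bounded below and

$$W_2(\nu_n,\mu_{v_n})\le\sqrt\zeta\,v_n+o(1)(1+v_n).\tag{A.1}$$

The $v_n$ are bounded, and hence so are the second moments of $\nu_n$. A subsequence converges in $\mathbb R\times W_1$, and the limit obeys the constraint in (2.2) by lower semicontinuity of $W_2$. The limit is not a point mass, since point masses have $W_2^2\ge\Sigma^2+v^2$. By (P3), $L$ and $f_\nu$ converge as well.

This shows that $\Lambda$ is finite and attained, and that the ground states form a compact set. For Theorem 1 it remains to show, in probability, that $(\hat v,\hat\nu)$ obeys (A.1) and that $L(\hat\nu)\ge\Lambda-o(1)$.

### A.2. Gaussian comparison

With $\mathbf b=\mathbf A^{1/2}(\boldsymbol\beta^\star-\boldsymbol\beta)/\sqrt p$ the residual vector is $\boldsymbol\epsilon+\mathbf{Zb}$, where $\mathbf Z$ is a standard Gaussian $N\times p$ matrix. Let $\boldsymbol\xi\in\mathbb R^N$ and $\boldsymbol\chi\in\mathbb R^p$ be independent standard Gaussian vectors. For compact sets $\mathcal S,\mathcal T$ and continuous $\psi(\mathbf b,\mathbf r,\boldsymbol\lambda)$ define

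$$\Omega_1=\min_{(\mathbf b,\mathbf r)\in\mathcal S}\max_{\boldsymbol\lambda\in\mathcal T}\,[\boldsymbol\lambda\cdot\mathbf{Zb}+\psi],\qquad\Omega_2=\min_{(\mathbf b,\mathbf r)\in\mathcal S}\max_{\boldsymbol\lambda\in\mathcal T}\,\big[|\mathbf b|\,\boldsymbol\lambda\cdot\boldsymbol\xi+|\boldsymbol\lambda|\,\mathbf b\cdot\boldsymbol\chi+\psi\big].$$

The Gaussian min-max theorem [10–12] states that ${\rm Prob}(\Omega_1\le c)\le2\,{\rm Prob}(\Omega_2\le c)$. If the sets are convex and $\psi$ is convex-concave, then also ${\rm Prob}(\Omega_1\ge c)\le2\,{\rm Prob}(\Omega_2\ge c)$. We apply it conditionally on $\boldsymbol\epsilon$.

*The constraint.* Fix $\eta>0$, and let $\nu_{\mathbf r}$ be the empirical law of the entries of $\mathbf r$. Let $\mathcal S$ be the intersection of a large closed ball with the set

$$W_2(\nu_{\mathbf r},\mu_{|\mathbf b|})\ge\sqrt\zeta\,|\mathbf b|+\eta(1+|\mathbf b|).$$

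Let $\mathcal T$ be the unit ball and $\psi=\boldsymbol\lambda\cdot(\boldsymbol\epsilon-\mathbf r)$. Then $\Omega_1\le0$ means that $\mathbf r=\boldsymbol\epsilon+\mathbf{Zb}$ somewhere in $\mathcal S$. On the other hand, $\Omega_2\le0$ implies that $|\boldsymbol\epsilon+|\mathbf b|\boldsymbol\xi-\mathbf r|\le|\boldsymbol\chi||\mathbf b|$ somewhere in $\mathcal S$. At such a point

$$W_2(\nu_{\mathbf r},\mu_{|\mathbf b|})\le|\boldsymbol\chi||\mathbf b|/\sqrt N+\eta_N(1+|\mathbf b|),$$

where $\eta_N$ is the $W_2$ distance between the empirical and true laws of the pairs $(\epsilon_i,\xi_i)$. We have $\eta_N\to0$ and $|\boldsymbol\chi|^2/N\to\zeta$ in probability. So ${\rm Prob}(\Omega_2\le0)\to0$, uniformly in the radius of the ball. This proves (A.1), simultaneously for all $\mathbf b$.

*The likelihood.* Take a ground state, with its coupling $(\epsilon,z,r)$. Let $\ell_n\uparrow\ell$ be maxima of finitely many affine functions, with $e^{-\ell_n}$ integrable. Let $\ell_n^*$ be the convex conjugate, which is continuous on its compact domain. Then

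$$\min_{|\mathbf b|\le v}\sum_i\ell_n\big(\epsilon_i+(\mathbf{Zb})_i\big)$$

has the convex-concave form $\Omega_1$, with $\psi=\boldsymbol\lambda\cdot\boldsymbol\epsilon-\sum_i\ell_n^*(\lambda_i)$. Choosing $\mathbf b=-v\boldsymbol\chi/|\boldsymbol\chi|$ shows that $\Omega_2\le\sum_i\ell_n(r_i)$ for any $\mathbf r$ with $|\mathbf r-\boldsymbol\epsilon-v\boldsymbol\xi|\le v|\boldsymbol\chi|$.

This condition holds with probability tending to one if the $(\epsilon_i,\xi_i,r_i)$ are independent copies of $(\epsilon,z,r+\eta(Y-r))$, with $0<\eta<1$. Hence

$$L(\hat\nu)\ge-\big\langle\ell_n\big(r+\eta(Y-r)\big)\big\rangle-\log\int e^{-\ell_n}-o(1)$$

in probability. Letting $\eta\to0$ and then $n\to\infty$ gives $L(\hat\nu)\ge\Lambda-o(1)$. ∎

## Appendix B. Derivation of the order parameter equations

We first exclude $v=0$, for which $L(\nu)=-h(f_\star)$. Put $\bar z=z1_{|z|\le M}1_{\epsilon\in K}$. Here $M$ and the compact set $K$, in the interior of the support of $f_\star$, are chosen such that $\|\bar z-z\|\le\sqrt\zeta/2$. With $a=\sqrt\zeta/4\Sigma$, the variable $r=(1-av)(\epsilon+v\bar z)$ is feasible for $v\le\Sigma$. Since $\ell_\star$ is Lipschitz near $K$ and $\langle\bar z|\epsilon\rangle=0$, dominated convergence gives

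$$L(r)\ge av-\langle\ell_\star(\epsilon+v\bar z)\rangle=-h(f_\star)+av+o(v).$$

So ground states have $v>0$.

Realize a ground state by a feasible $r$. The quantity $\|r+a-\epsilon-v'z\|^2-\zeta v'^2$ cannot be negative for any $a$ and $v'>0$, since we could then shrink $r+a$ slightly and increase $L$. It therefore attains its minimum, zero, at $(a,v')=(0,v)$. This gives

$$\|Y-r\|^2=\zeta v^2,\qquad\langle r\rangle=0,\qquad\langle rz\rangle=(1-\zeta)v.$$

Put $\kappa=\langle r(Y-r)\rangle$. Let $r_1$ be square integrable with $\langle\ell(r_1)\rangle<\infty$, let $a\in\mathbb R$, and consider $(1+at)[r+t(r_1-r)]$ for small $t>0$. It is feasible if the left-hand condition below holds. By convexity of $\ell$, its value of $L$ is at least $\Lambda-t\langle\ell(r_1)-\ell(r)\rangle-\log(1+at)$. Hence

$$\langle(Y-r)(r_1-r)\rangle+a\kappa>0\quad\Longrightarrow\quad\langle\ell(r_1)-\ell(r)\rangle+a\ge0.\tag{B.1}$$

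The choice $r_1=r$, $a=-1$ excludes $\kappa<0$. If $\kappa=0$, take $r_1=x_0+\eta\,{\rm sgn}(Y-r)$, with $x_0$ inside the support of $f$ and $\eta>0$ small. The left-hand condition becomes $\eta\langle|Y-r|\rangle>0$, which holds for all $a$, a contradiction. So $\kappa=u^2$ for some $u>0$, and (B.1) yields

$$\langle\ell(r_1)-\ell(r)\rangle\ge\langle(Y-r)(r_1-r)\rangle/u^2.$$

Thus $r$ minimizes $\langle\ell(r_1)+(r_1-Y)^2/2u^2\rangle$, which is (2.3). Gaussian integration by parts gives $\langle rz\rangle=v\langle r'(Y)\rangle$. Finally,

$$u^2=\langle Y(Y-r)\rangle-\zeta v^2=\langle\epsilon(Y-r)\rangle.\qquad∎$$

## Appendix C. Proof of Theorem 3

### C.1. Preparation

Write $g=e^{-U}$, $I_v=\langle U'(Y)^2\rangle=\langle U''(Y)\rangle$ and $\rho=\sqrt\zeta\,v$. Averages are over $Y$ unless stated otherwise. We have

$$U''(y)=\langle\ell_\star''(\epsilon)\,|\,Y=y\rangle-{\rm Var}\big(\ell_\star'(\epsilon)\,|\,Y=y\big),$$

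so $0\le U''\le c_2$. As $v\to0$, $U\to\ell_\star$ locally in $C^2$. Uniformly in $v\le1$, the density $g$ has exponentially small tails, and both $|U'|$ and $g/\min(G,\bar G)$ are at most $C(1+|y|)$. The last bound follows by integrating $g(y+s)/g(y)\ge e^{-|sU'(y)|-c_2s^2/2}$ over $s$.

The heat flow identities ${\rm d}h(\mu_v)/{\rm d}v^2=I_v/2$ and ${\rm d}I_v/{\rm d}v^2=-\langle U''^2\rangle$ [20] give

$$I_v=I-I_2v^2+o(v^2),\qquad h(\mu_v)=h(f_\star)+\tfrac12Iv^2-\tfrac14I_2v^4+o(v^4).\tag{C.1}$$

As $\zeta\to0$, ground states have $v\to0$ and $f\to f_\star$. This follows from section A.1 with $\zeta=0$, because $\Lambda\ge-h(f_\star)$ and $h(\mu_v)$ increases strictly with $v$.

### C.2. Two bounds on $\Lambda$

Call $k:\mathbb R\to(0,48]$ a *profile* if $gk=K\circ G$ for a concave function $K$ on $(0,1)$. Equivalently, $w=-(gk)'/g$ is nondecreasing. Concavity gives $|K'(t)|\le K(t)/\min(t,1-t)$, so $|w|\le C(1+|y|)$. Integration by parts gives $\langle wT\rangle=\langle kT'\rangle$ for any nondecreasing, locally absolutely continuous and square integrable $T$.

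*Lower bound.* Take any $v>0$ and a profile with $w$ Lipschitz and $\rho\sup w'<\|w\|$. Then $r=Y-\rho w/\|w\|$ is feasible and increasing in $Y$. Let $\nu$ be its law, and let $T$ be the increasing map that sends $g$ to $f_\nu$. Then

$$L(r)=-h(\mu_v)-\langle\log T'\rangle,\qquad-\log T'\ge\log k+1-kT'.$$

Since $w$, $T$ and $r$ are nondecreasing, the convex order (P2) implies $\langle wT\rangle\le\langle wr\rangle=\langle k\rangle-\rho\|w\|$. Therefore

$$\Lambda\ge-h(\mu_v)+\langle\log k+1-k\rangle+\rho\|w\|.\tag{C.2}$$

*Upper bound.* Take a ground state, and put $T=F^{-1}\circ G$, $m=1/T'$ and $J=f\circ F^{-1}$. The function $J$ is concave [21], since $J'\circ F=-\ell'$. So is $J_g=g\circ G^{-1}$. As $gm=J\circ G$, the function $k=\min(m,48)$ is a profile.

Let $H$ be the distribution function of $\nu$. By concavity, $J(H)\le f-\ell'(H-F)$ on $D$. Here $\ell'$ is bounded, by Theorem 2. Using (P1) we obtain

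$$\langle mr'\rangle=\int_DJ(H(x))\,{\rm d}x\le1+\int\ell\,{\rm d}\nu-\int\ell f=1.$$

Hence $1\ge\langle kr'\rangle=\langle wr\rangle\ge\langle k\rangle-\rho\|w\|$.

We next bound the cost of truncating $m$. As a function of $t=G(y)$ we have $m=J/J_g$, and $m\to1$ at $t=\frac12$ as $\zeta\to0$. If $m$ reaches $48$ in $(0,\frac12)$, let $t_0$ be the largest point there with $m=48$. Any positive concave $J$ obeys $tJ(t_0)/t_0\le J(t)\le2J(t_0)$ for $t\le t_0$. So

$$24\,t/t_0\le m\le96\,t_0/t\qquad(0<t\le t_0).$$

Thus $m\ge12$ on $[t_0/2,t_0]$, while $\int_0^{1/2}\log(m/k)\,{\rm d}t\le2t_0$. The same argument applies on $(\frac12,1)$, so $\langle\log(m/k)\rangle\le4\,{\rm Prob}(k\ge12)$.

Since $\Lambda=-h(\mu_v)+\langle\log m\rangle$, we conclude for small $\zeta$ that

$$\Lambda\le-h(\mu_v)-\langle\Pi(k)\rangle+\rho\|w\|,\qquad\Pi(k)=k-1-\log k-4\cdot1_{k\ge12}.\tag{C.3}$$

On $(0,48]$ we have $\Pi(k)\ge c(1-k)^2$ for some $c>0$, and $\Pi(k)\sim\frac12(1-k)^2$ as $k\to1$.

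### C.3. Reduction to a local problem

Define $\tau$, $\phi$ and $q$ by $\tau^2=\rho/\sqrt{I_v}$, $k=1-\tau^2\phi$ and $w=U'+\tau q$. Then $q=\tau(g\phi)'/g$, and

$$\|w\|^2=I_v+\tau^2\langle q^2-2U''\phi\rangle.$$

By concavity of the square root, (C.3) becomes

$$\Lambda\le-h(\mu_v)+\rho\sqrt{I_v}+\tau^4\mathcal R,\qquad\mathcal R=\big\langle\tfrac12q^2-U''\phi-\tau^{-4}\Pi(1-\tau^2\phi)\big\rangle.\tag{C.4}$$

We claim that $\limsup\mathcal R\le\frac98I_2$ as $\zeta\to0$.

Put $\phi_y(s)=\phi(y+\tau s)$, $q_y(s)=q(y+\tau s)$ and $\omega(s)=g(y+\tau s)/g(y)$. Since $w$ is nondecreasing,

$$(\omega\phi_y)'=\omega q_y,\qquad q_y'(s)\ge-U''(y+\tau s)\ge-c_2.\tag{C.5}$$

Fix $l>0$. For $|y|\le\tau^{-1/2}$ and small $\tau$ we have $\frac12\le\omega\le2$ on $[-l,l]$. Suppose $\xi=|q(y)|-c_2l>0$. Then on $[0,l]$ or on $[-l,0]$, the derivative $(\omega\phi_y)'$ has constant sign and modulus at least $\xi/2$. Hence $\int_{-l}^l\omega\phi_y^2\ge\xi^2l^3/96$.

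We average this over $y$. The region $|y|>\tau^{-1/2}$ is negligible, because $|q|\le C(1+|y|)/\tau$. The result is

$$\langle(|q|-c_2l)_+^2\rangle\le192\,l^{-2}\langle\phi^2\rangle+o(1).\tag{C.6}$$

Taking $l$ large shows that $\mathcal R\le C-c'\langle\phi^2\rangle$ with $c'>0$.

It suffices to consider sequences along which $\mathcal R$ is bounded below. Then $\langle\phi^2\rangle$ is bounded, and by (C.6) $q^2$ is uniformly integrable. For fixed $s$, the total variation distance between the laws of $Y+\tau s$ and $Y$ tends to zero. So $q_Y(\pm l)$ is tight, and by (C.5) the pair $(Y,\phi_Y)$ is tight for locally uniform convergence.

Let $(\epsilon,\Phi)$ be a limit in law. The same total variation estimate shows that $\Phi$ is stationary conditionally on $\epsilon$. In particular it is almost surely differentiable at $0$. By (C.5), $\Phi''\ge-\ell_\star''(\epsilon)$, and $q_Y$ converges jointly to $\Phi'$ at points of differentiability, as derivatives of convex functions do.

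Write $\Phi=\ell_\star''(\epsilon)(\Theta-1)$. We use uniform integrability for the first two terms of $\mathcal R$, and Fatou's lemma for the third. Lemma 3, applied conditionally on $\epsilon$, then gives

$$\limsup\mathcal R\le\tfrac12\big\langle\ell_\star''(\epsilon)^2\,[\Theta'(0)^2-\Theta(0)^2+1]\big\rangle\le\tfrac98I_2.\tag{C.7}$$

If $\mathcal R\to\frac98I_2$, then in every limit $\Theta$ is a uniform translate of $\Theta_0$, independent of $\epsilon$.

### C.4. Matching the bounds

Take $v=\sqrt{\zeta/I}$ and $\phi(y)=a(y)[\Theta(y/\tau)-1]$. Here $a$ is smooth with compact support and $0\le a\le\ell_\star''$, and $\Theta$ is smooth and periodic with $\Theta''>-1$. On the support of $a$,

$$q=a\Theta'+\mathcal O(\tau),\qquad w'=U''+a\Theta''+\mathcal O(\tau).$$

Elsewhere $w=U'$. For small $\zeta$ this defines a profile to which (C.2) applies. Linearizing the square root costs only $\mathcal O(\tau^6)$, so (C.4) holds with the inequality reversed, up to that error.

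As $\zeta\to0$, the functions of $y/\tau$ in $\mathcal R$ may be replaced by their period averages. We then let $a\uparrow\ell_\star''$, and let $\Theta\to\Theta_0$ by mollifying $(1-\eta)\Theta_0$. This brings $\mathcal R$ arbitrarily close to $\frac98I_2$. With (C.1) we obtain

$$\Lambda+h(f_\star)\ge\frac\zeta2+\Big(\frac14-\frac12+\frac98\Big)\frac{I_2}{I^2}\zeta^2-o(\zeta^2).\tag{C.8}$$

For a ground state write $v=\vartheta\sqrt{\zeta/I}$. Since $v\to0$, equations (C.1), (C.4) and (C.7) give

$$\Lambda+h(f_\star)\le\zeta\big[\vartheta-\tfrac12\vartheta^2(1+o(1))\big].$$

Comparison with (C.8) forces $\vartheta\to1$, and hence $\tau^2\sim\zeta/I$. Using $\vartheta-\frac12\vartheta^2\le\frac12$ in (C.4) now gives

$$\Lambda+h(f_\star)\le\frac\zeta2+\Big(\frac14-\frac12\Big)\frac{I_2}{I^2}\zeta^2+\tau^4\mathcal R+o(\zeta^2).$$

Together with (C.7) and (C.8), this proves (4.1) and shows that $\mathcal R\to\frac98I_2$.

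Finally put $X=T(Y)$, which has density $f$. Since $f$ and $g$ both tend to $f_\star$, we have $X-Y\to0$ in probability. On any window $|s|\le l$ we have $k(Y+\tau s)\to1$ uniformly in probability. With probability tending to one we then have, on that window, $m=k$, $w=\ell'\circ T$ and $T(Y+\tau s)=X+\tau s(1+o(1))$. Hence, in law,

$$\frac{\ell'(T(Y+\tau s))-U'(Y)}{\tau\,\ell_\star''(X)}\ \longrightarrow\ s+\Theta'(s)$$

as nondecreasing functions of $s$. The limit is a staircase with uniform phase, whose steps have height and width $\sqrt{30}$. Taking the derivative in $s$ as a measure, and using $d\sim\sqrt{30}\,\tau$, gives (4.2). ∎
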